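# From Matchings to Counting: A Short Proof of the Two-Sided Balanced Forman Bounds on Lazy Ollivier–Ricci Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

On a finite, connected, simple, unweighted graph, the Balanced Forman (BF) curvature of an edge and the degrees of its endpoints confine its lazy Ollivier–Ricci (OR) curvature to an explicit interval. Here "lazy" refers to the uniform measures on closed neighborhoods. Micaletto and Nigrelli proved this using a maximum matching and Kőnig's theorem for the lower end, and Lipschitz potentials built from vertex covers for the upper end. We prove the same theorem, with the same constants and equality cases, by reading both ends off one five-row table of distances. The proof uses only the triangle inequality and counting. The same table characterizes the edges on which their lower modulus is exact, which they listed as an open problem.

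## 1 Introduction

OR curvature (Ollivier, 2009) measures the cost of transporting the neighborhood of one endpoint of an edge onto that of the other. BF curvature (Topping et al., 2022) is a closed formula in the degrees, triangles, and 4-cycles at the edge, and is used in graph learning to avoid solving that transport problem. Micaletto and Nigrelli (2026a, henceforth MN) gave a two-sided guarantee for this substitution.

### 1.1 The Question

Let $(i,j)$ be an edge of a finite, connected, simple, unweighted graph, with endpoint degrees $a\le b$ and lazy OR curvature $\kappa_{\rm OR}$. The main result of MN (Theorems 5.4 and 5.7 and Corollary 5.8) gives explicit nondecreasing *transfer moduli* such that

$$
\kappa_{\rm BF}\ge\zeta\implies\kappa_{\rm OR}\ge\varphi_{a,b}(\zeta),
\qquad
\kappa_{\rm BF}\le\zeta\implies\kappa_{\rm OR}\le\psi_{a,b}(\zeta).
\tag{1.1}
$$

Neither BF curvature nor the moduli involve a matching. Nevertheless, MN derive each implication from an intermediate bound stated with a matching number, and they prove the two bounds by different methods. We ask for one direct argument that gives both.

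### 1.2 What This Affords

Call an edge a *cross edge* if it is opposite $(i,j)$ in a chordless 4-cycle. We bound the cost of *every* transport plan, from both sides, in terms of the mass that it puts on cross edges (Table 2). It then suffices to estimate this mass. The 4-cycle term of BF appears directly when all cross edges receive equal mass.

| Step | Proof of MN | Proof given here |
|---|---|---|
| Lower bound | A coupling built on a maximum matching, then Kőnig's theorem to reach the 4-cycle term | The larger distances in Table 2, with equal mass on the cross edges |
| Upper bound | Weak duality, with a Lipschitz potential for each vertex cover | The smaller distances in Table 2 |
| Exactness without short cycles | Weak duality, with a further potential | Every distance in Table 2 takes its larger value |

We keep three elementary ingredients of MN: the formula for the difference of the two measures, the counts of cross edges and their endpoints, and the elimination of the triangle count.

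### 1.3 Contributions

- **(C1)** We prove the main result of MN in full, without matching theory or duality and without relying on any cited result (Theorem 5.1).
- **(C2)** In the same setting, we give a necessary and sufficient condition for $\kappa_{\rm OR}=\varphi_{a,b}(\kappa_{\rm BF})$ (Proposition 5.2).
- **(C3)** We recover the 2-hop interval of MN from the same table (Proposition 5.3). Its statement involves a matching number, and only here do we use Kőnig's theorem.

Section 2 discusses earlier work and Section 3 sets up the transport problem. Section 4 proves two local estimates, Section 5 deduces the results, and Section 6 describes their scope.

## 2 Related Work

*Combinatorial Bounds.* Jost and Liu (2014) bound the non-lazy OR curvature using degrees and triangles, and Bhattacharya and Mukherjee (2015) bring in matchings. Topping et al. (2022) show that BF curvature is at most the Lin–Lu–Yau (LLY) curvature. The only earlier proof of (1.1) that we know is that of MN.

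*Local Forms of the Transport Problem.* That shared mass can stay in place is classical (Villani, 2003, Corollary 1.16). That the remaining distances are $1$, $2$, or $3$ is used by DasGupta et al. (2023), and underlies the minimum-cut formula of Micaletto (2026). The arguments closest to our Lemma 4.1 are in Appendix B of MN and in a later version of their paper (Micaletto and Nigrelli, 2026b, Lemma 4.1, Proposition 4.2, and Theorem 5.3). Both sort the mass of a plan by the distance it travels, although neither argument is used there to derive (1.1). Mijailovic and Petrache (2026, Theorem 3.5) express LLY curvature through a maximum-weight fractional matching. The equal weights in our Lemma 4.2 are a multiple of the folklore fractional matching that gives each edge the reciprocal of the maximum degree. Our contribution is to show that these simple devices suffice for the whole theorem.

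*Equality Cases.* Xia (2026, Lemma 2.2) shows that the LLY curvature of an edge equals its value on a tree exactly when the edge lies on no cycle of length at most five. Proposition 5.2 is a statement of the same kind for the lower modulus, where some short cycles are compatible with equality.

## 3 Preliminaries

Let $G=(V,E)$ be finite, connected, simple, and unweighted, with graph distance $\operatorname{dist}$. Write $\mathcal N(v)$ for the set of neighbors of $v$, $d_v$ for its size, and $\mathcal N[v]:=\mathcal N(v)\cup\{v\}$. We fix an edge $(i,j)$ with $a:=d_i\le b:=d_j$ and omit it from the notation. Table 1 lists the local quantities, and $[z]_+:=\max\{z,0\}$.

**Table 1.** Local quantities of the edge $(i,j)$.

| Concept | Definition |
|---|---|
| Common neighbors | $\mathcal C:=\mathcal N(i)\cap\mathcal N(j)$ and $t:=\lvert\mathcal C\rvert\le a-1$ |
| Unique neighbors | $\mathcal U_i:=\mathcal N(i)\setminus\mathcal N[j]$ and $\mathcal U_j:=\mathcal N(j)\setminus\mathcal N[i]$ |
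| Cross-edge graph | $H$ has sides $\mathcal U_i,\mathcal U_j$ and all edges of $G$ between them; its maximum degree is $\gamma\le b-1$, with $\gamma:=0$ if it has no edge |
| Cross-edge vertices | $\xi_i\subseteq\mathcal U_i$ and $\xi_j\subseteq\mathcal U_j$ are the non-isolated vertices of $H$; $\Xi:=\lvert\xi_i\rvert+\lvert\xi_j\rvert$ |
| 4-cycle term | $\square:=\Xi/(\gamma b)$, with $\square:=0$ if $\gamma=0$ |
| Coefficients | $S:=2/a+2/b-2$, $\;T:=2/b+1/a$, $\;c:=b(b-1)/(a+b+2)$ |
| Masses | $w_i:=1/(a+1)$, $\;w_j:=1/(b+1)$, $\;\Delta:=w_i-w_j\ge0$ |
| Mass of $\mathcal U_i$ | $u:=\lvert\mathcal U_i\rvert w_i=(a-1-t)w_i=1-(2+t)w_i$ |

**Definition 3.1 (Edge Curvatures).** Let $m_v$ be the uniform probability measure on $\mathcal N[v]$. Let $W_1(m_i,m_j)$ be the minimum of $\operatorname{cost}(\pi):=\sum_{x,y}\pi(x,y)\operatorname{dist}(x,y)$ over the couplings $\pi$ of $m_i$ and $m_j$. Then

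$$
\kappa_{\rm OR}:=1-W_1(m_i,m_j),
\qquad
\kappa_{\rm BF}:=\begin{cases}S+Tt+\square&\text{if }a\ge2,\\ 0&\text{if }a=1.\end{cases}
$$

Put $\beta(\zeta):=[\zeta-S]_+$. On every edge,

$$
\beta(\kappa_{\rm BF})=Tt+\square. \tag{3.1}
$$

For $a\ge2$ this is the definition. For $a=1$ both sides vanish, because $S>0$ and $\mathcal C=\mathcal U_i=\varnothing$.

The difference $m_i-m_j$ equals $\Delta$ on $\{i,j\}\cup\mathcal C$, $w_i$ on $\mathcal U_i$, $-w_j$ on $\mathcal U_j$, and $0$ elsewhere. Its values on $\mathcal N[i]$ are the *supplies*, and each vertex of $\mathcal U_j$ has *demand* $w_j$. A *plan* is a nonnegative matrix on $\mathcal N[i]\times\mathcal U_j$ whose row sums are the supplies and whose column sums are the demands. If $\mathcal U_j=\varnothing$, all supplies vanish and the only plan is empty. We include a proof of the following standard fact.

**Lemma 3.2 (Shared Mass Stays in Place).** *$W_1(m_i,m_j)$ is the least cost of a plan.*

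**Proof.** Adding $\min\{m_i,m_j\}$ on the diagonal turns a plan into a coupling of the same cost. Conversely, among the optimal couplings choose one with the largest diagonal mass. Suppose that it gives positive mass to both $(x,v)$ and $(v,y)$, where $x\ne v\ne y$. Moving a small equal mass from these two pairs to $(x,y)$ and $(v,v)$ preserves the marginals and, by the triangle inequality, does not raise the cost. It increases the diagonal mass, a contradiction. So no vertex both sends and receives, and the off-diagonal part of the coupling is a plan. ∎

## 4 Local Bounds on Ollivier–Ricci Curvature

For a plan $\pi$, let $h(\pi)$ be its total mass on cross edges. For real $s$, put

$$
L(s):=(3+s)w_i+(3+2s)w_j-2,
\qquad
\Theta(s):=(3+s)w_j-w_i.
$$

Since $u=1-(2+t)w_i$,

$$
L(t)=1-(3+2t)\Delta-3u,
\qquad
\Theta(t)=1-(3+t)\Delta-u. \tag{4.1}
$$

**Lemma 4.1 (Cost of a Plan).** *Every plan $\pi$, with $h:=h(\pi)$, satisfies*

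$$
L(t)+2h\ \le\ 1-\operatorname{cost}(\pi)\ \le\ \Theta(t)-(u-h).
$$

**Proof.** Each $y\in\mathcal U_j$ is adjacent to $j$ and not to $i$. The pairs $(x,y)$ therefore fall into the five classes of Table 2, where the upper values come from paths through $j$.

**Table 2.** The pairs $(x,y)\in\mathcal N[i]\times\mathcal U_j$.

| Class | Total mass under $\pi$ | $\operatorname{dist}(x,y)$ |
|---|---|---|
| $x=j$ | $\Delta$ | $1$ |
| $x=i$ | $\Delta$ | $2$ |
| $x\in\mathcal C$ | $t\Delta$ | $1$ or $2$ |
| $x\in\mathcal U_i$, adjacent to $y$ | $h$ | $1$ |
| $x\in\mathcal U_i$, not adjacent to $y$ | $u-h$ | $2$ or $3$ |

Summing over the rows gives

$$
(3+t)\Delta+2u-h\ \le\ \operatorname{cost}(\pi)\ \le\ (3+2t)\Delta+3u-2h,
$$

which is the claim by (4.1). ∎

**Lemma 4.2 (Mass on Cross Edges).** *Every plan $\pi$ has $h(\pi)\le\min\{u,c\,\square\}$, and some plan $\pi_0$ has $2h(\pi_0)\ge b\,w_j\square$.*

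**Proof.** The mass $h=h(\pi)$ leaves $\xi_i$ and enters $\xi_j$, so

$$
(a+1)h\le|\xi_i|,\qquad (b+1)h\le|\xi_j|. \tag{4.2}
$$

The first inequality gives $h\le u$. Their sum gives $(a+b+2)h\le\Xi=\gamma b\,\square\le b(b-1)\square$.

To build $\pi_0$, put mass $w_j/\gamma$ on every cross edge, if there are any. This uses at most $w_j\le w_i$ at each vertex of $H$. The remaining supplies $\rho(x)$ and demands $\sigma(y)$ are thus nonnegative and have a common total $R$. Complete the plan by adding $\rho(x)\sigma(y)/R$ to each pair $(x,y)$, or nothing if $R=0$.

If $\gamma=0$, the claimed bound is $0$. Otherwise, since $|E(H)|$ edges have at most $2|E(H)|$ endpoints,

$$
2h(\pi_0)\ \ge\ \frac{2|E(H)|\,w_j}{\gamma}\ \ge\ \frac{\Xi\,w_j}{\gamma}\ =\ b\,w_j\square. \tag{4.3}
$$

∎

## 5 Bounding Ollivier–Ricci Curvature by Balanced Forman Curvature

For real $\zeta$ and $s$, let $t_{\max}(\zeta):=\min\{a-1,\lfloor\beta(\zeta)/T\rfloor\}$ and

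$$
\begin{aligned}
\Phi_\zeta(s)&:=L(s)+b\,w_j\big(\beta(\zeta)-Ts\big),\\
\Psi_\zeta(s)&:=\Theta(s)-\Big[(a-1-s)w_i-c\big(\beta(\zeta)-Ts\big)\Big]_+.
\end{aligned}
$$

The lower modulus of MN, its integer refinement, and their upper modulus are

$$
\begin{aligned}
\varphi_{a,b}(\zeta)&:=\Phi_\zeta\big(\beta(\zeta)/T\big)=3w_i+3w_j-2+\frac{w_i+2w_j}{T}\,[\zeta-S]_+,\\
\varphi^{\mathbb Z}_{a,b}(\zeta)&:=\Phi_\zeta\big(t_{\max}(\zeta)\big),\\
\psi_{a,b}(\zeta)&:=\max\big\{\Psi_\zeta(s):s=0,1,\dots,t_{\max}(\zeta)\big\}.
\end{aligned}
$$

They depend only on $\zeta$, $a$, and $b$.

**Theorem 5.1 (The BF Interval; MN).** *On every edge of a finite, connected, simple, unweighted graph, the curvatures of Definition 3.1 satisfy the following.*

*(i) We have*

$$
\varphi_{a,b}(\kappa_{\rm BF})\ \le\ \varphi^{\mathbb Z}_{a,b}(\kappa_{\rm BF})\ \le\ \kappa_{\rm OR}\ \le\ \psi_{a,b}(\kappa_{\rm BF}).
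$$

*(ii) The moduli $\varphi_{a,b}$ and $\psi_{a,b}$ are nondecreasing and satisfy (1.1) for all real $\zeta$. The function $\varphi_{a,b}$ is continuous, convex, piecewise linear, and at most $\varphi^{\mathbb Z}_{a,b}$. The maximum defining $\psi_{a,b}$ is attained at $0$, at $t_{\max}(\zeta)$, or at an integer next to the crossing point of the two affine pieces of $\Psi_\zeta$. In particular, each bound takes $\mathcal O(1)$ operations to evaluate.*

*(iii) Equality $\kappa_{\rm OR}=\varphi_{a,b}(\kappa_{\rm BF})$ holds if the edge lies on no cycle of length at most $5$. It also holds if $a=b$ and $H$ is itself a perfect matching, possibly on no vertices.*

*(iv) All four terms in (i) equal $3/(b+1)-1/2$ if $a=1$, and they equal $1$ if $G$ is complete.*

**Proof.** We omit $\zeta$ when it equals $\kappa_{\rm BF}$.

(i) Apply the left inequality of Lemma 4.1 to $\pi_0$, and the right one to a cheapest plan. Lemmas 3.2 and 4.2 and the identity (3.1) give

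$$
\Phi(t)=L(t)+b\,w_j\square\ \le\ \kappa_{\rm OR}\ \le\ \Theta(t)-[u-c\,\square]_+=\Psi(t). \tag{5.1}
$$

The integer $t$ is at most $a-1$ and, by (3.1), at most $\beta/T$. Hence $t\le t_{\max}\le\beta/T$, and so $\Psi(t)\le\psi_{a,b}$. For every $\zeta$, the affine function $\Phi_\zeta$ has slope

$$
w_i+2w_j-b\,w_jT=\frac{a\,w_i-b\,w_j}{a}=-\frac{\Delta}{a}\le0. \tag{5.2}
$$

Thus $\Phi(\beta/T)\le\Phi(t_{\max})\le\Phi(t)$, which proves (i).

(ii) The shape and monotonicity of $\varphi_{a,b}$ are visible in its formula, and $\varphi_{a,b}\le\varphi^{\mathbb Z}_{a,b}$ follows from (5.2). Both $t_{\max}(\zeta)$ and $\Psi_\zeta(s)$ are nondecreasing in $\zeta$, hence so is $\psi_{a,b}$. Monotonicity and (i) give (1.1). Finally, $\Psi_\zeta$ is continuous and piecewise affine with at most one breakpoint, which locates the maximum.

(iii) In the first case $t=\square=0$. A path of length at most $2$ from $\mathcal U_i$ to $\mathcal U_j$ avoids $i$ and $j$, so it would close a 4-cycle or a 5-cycle through the edge. Hence every plan has $h=0$ and pays $3$ throughout the last row of Table 2. This gives $\kappa_{\rm OR}=L(0)=\varphi_{a,b}$.

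In the second case $\Delta=0$ and $b\,w_j\square=2u$. Then (5.2), (4.1), and (5.1) give $\varphi_{a,b}=\Phi(t)=1-u=\Theta(t)\ge\kappa_{\rm OR}$, and (i) gives the reverse inequality.

(iv) In both cases $t\Delta=u=\square=0$. Hence $t_{\max}=\beta/T=t$, and $\varphi_{a,b}=L(t)=\Theta(t)$ by (4.1). Since $\Psi\le\Theta$ and $\Theta$ is increasing, $\psi_{a,b}\le\Theta(t)$. All four terms therefore equal $\Theta(t)$, which has the stated values. ∎

This completes the proof of the main result. Following equality through the same steps settles the exactness problem of MN (Section 7.2).

**Proposition 5.2 (Exactness of the Lower Modulus).** *In the setting of Theorem 5.1, $\kappa_{\rm OR}=\varphi_{a,b}(\kappa_{\rm BF})$ if and only if both of the following hold.*

- *(E1) Every vertex of $\mathcal U_i\setminus\xi_i$ is at distance $3$ from every vertex of $\mathcal U_j\setminus\xi_j$.*
- *(E2) Either $a=b$ and $\gamma\le1$, or $a<b$ and no edge joins $\mathcal C\cup\mathcal U_i$ to $\mathcal U_j$.*

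**Proof.** Take $\zeta=\kappa_{\rm BF}$. By (3.1) and (5.2), the lower bound is the chain

$$
\kappa_{\rm OR}\ \ge\ 1-\operatorname{cost}(\pi_0)\ \ge\ L(t)+2h(\pi_0)\ \ge\ \Phi(t)\ \ge\ \Phi(t)-\frac{\Delta\,\square}{aT}\ =\ \varphi_{a,b}.
$$

Suppose that all four inequalities are equalities. The third forces $2|E(H)|=\Xi$ by (4.3), that is, $\gamma\le1$. The fourth shows that $H$ has no edge if $a<b$. The second shows that every pair of positive $\pi_0$-mass has the largest distance in its row of Table 2. The product term of $\pi_0$ is positive on $(\mathcal U_i\setminus\xi_i)\times(\mathcal U_j\setminus\xi_j)$. If $a<b$, it is also positive on $\mathcal C\times\mathcal U_j$, since then $\Delta>0$ and $\xi_j=\varnothing$. This proves (E1) and (E2).

Conversely, assume (E1) and (E2). If $a<b$, then $\square=0$, and every plan has $h=0$ and pays the largest distance in each row. So $\kappa_{\rm OR}=L(t)=\varphi_{a,b}$.

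If $a=b$, every plan is supported on $\mathcal U_i\times\mathcal U_j$. On this set

$$
\operatorname{dist}(x,y)\ \ge\ 3-\mathbf 1\{x\in\xi_i\}-\mathbf 1\{y\in\xi_j\},
$$

by (E1) and because adjacent pairs lie in $\xi_i\times\xi_j$. Every plan therefore costs at least $3u-w_j\Xi$. Since $L(t)=1-3u$ and $\Xi=b\,\square$, we obtain $\kappa_{\rm OR}\le\Phi(t)=\varphi_{a,b}$, so equality holds. ∎

The sharper interval of MN, which uses the matching number, also follows from Lemma 4.1.

**Proposition 5.3 (The 2-Hop Interval; MN, Proposition 5.9).** *In the setting of Theorem 5.1, let $M$ be the matching number of $H$, let $\bar h:=\min\{Mw_i,|\xi_j|w_j\}$, and let $\zeta=\kappa_{\rm BF}$. Then*

$$
\varphi^{\mathbb Z}_{a,b}(\zeta)\ \le\ L(t)+2Mw_j\ \le\ \kappa_{\rm OR}\ \le\ \Theta(t)-(u-\bar h)\ \le\ \psi_{a,b}(\zeta).
$$

**Proof.** Kőnig's theorem states that a bipartite graph with matching number $M$ has a set of $M$ vertices meeting every edge (Lovász and Plummer, 1986). Each such vertex carries mass at most $w_i$, so by (4.2) every plan has $h\le\bar h$. Putting $w_j$ on each edge of a maximum matching and completing as in Lemma 4.2 gives a plan with $h\ge Mw_j$. Lemma 4.1 now gives the two inner inequalities.

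The same set of vertices shows that $\Xi\le2|E(H)|\le2\gamma M$, so $\Phi(t)\le L(t)+2Mw_j$. Since $M\le|\xi_i|$, the number $\bar h$ satisfies (4.2). Hence $\bar h\le\min\{u,c\,\square\}$ and $\Theta(t)-(u-\bar h)\le\Psi(t)$. The outer inequalities follow as in Theorem 5.1(i). ∎

## 6 Discussion

Both ends of the BF interval come from bounding the mass on cross edges. The factor $1/\gamma$ in the 4-cycle term of BF is a share of a vertex's demand that all cross edges can carry at once, so the lower bound does not require selecting a matching.

### 6.1 Limitations

**Setting.** The argument is for unweighted graphs and uniform measures on closed neighborhoods. Table 2 relies on all demand lying in $\mathcal U_j$, which can fail for other measures.

**Scope.** The bounds are those of MN and are not numerically improved. Their separate results for non-lazy curvature and arbitrary idleness are not reproved here.

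### 6.2 Open Problems

**Exactness of the other bounds.** Proposition 5.2 concerns $\varphi_{a,b}$. We have not characterized equality for $\varphi^{\mathbb Z}_{a,b}$ or for $\psi_{a,b}$.
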